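# Support matrix machine: the onset of sample sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast solvers for the support matrix machine (SMM) rely on sample sparsity, meaning that only some of the samples are support matrices. We determine the sample size at which this sparsity begins. The samples are standard Gaussian $p\times q$ matrices with $p\asymp q$, and the labels depend monotonically on the inner product with an arbitrary signal matrix. One explicit quantity decides whether every sample is an active support matrix, and gives the exponential rate of the fraction of exceptions. For the support vector machine, the known threshold is $n\sim pq/(2\log pq)$. Any fixed positive weight on the nuclear norm changes its order. With random labels it becomes an explicit multiple of $pq/(\log pq)^{5/2}$. With a signal of bounded rank it drops to order $\sqrt{pq}$ and coincides with the Baik–Ben Arous–Péché threshold, beyond which a positive fraction of the samples are non-support matrices.

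## 1 Introduction

The support matrix machine of Luo, Xie, Zhang and Li [9] classifies matrix data while favoring a low-rank coefficient matrix. Given samples $X_i\in\mathbb R^{p\times q}$ with labels $y_i\in\{-1,1\}$, it solves

$$
\min_{W,b}\ R(W)+C\sum_{i=1}^n\big(1-y_i(\langle W,X_i\rangle+b)\big)_+,\qquad R(W):=\tfrac12\|W\|_F^2+\tau\|W\|_* .\tag{1}
$$

At a Karush–Kuhn–Tucker (KKT) point, the $i$th sample has a multiplier $\lambda_i\in[0,C]$. Following Wu, Li and Sun [16], we call $X_i$ a *support matrix* if $\lambda_i>0$, and an *active support matrix* if $0<\lambda_i<C$.

Both methods of [16] exploit these notions. The cost of a conjugate gradient step in their Newton method is governed by the number of active support matrices and the rank. Their adaptive sieving strategy discards non-support matrices. Neither saving in $n$ is available if every sample is an active support matrix. We therefore ask: **how many samples are needed before the SMM has any sample sparsity, and how does the nuclear norm affect this number?**

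For the support vector machine, where $\tau=0$, the absence of sparsity is called support vector proliferation. It was studied by Muthukumar et al. [11] and by Hsu, Muthukumar and Xu [6]. The closest result to ours is that of Ardeshir, Sanford and Hsu [1]. For Gaussian samples in $\mathbb R^d$, fixed labels and no intercept, they prove a sharp transition at $d=2n\log n$. They also raise the question for $\ell_p$ norms. Their threshold proof uses the closed form of the least squares solution, which is unavailable when $\tau>0$. Margin classifiers have also been analyzed precisely when $n$ is proportional to the dimension [5], including for general regularizers [12]. The transition studied here occurs far below that regime.

Our contributions are the following.

1) We find the transition for model (1), including its intercept, for every signal matrix and every bounded sequence $\tau\ge0$. We also estimate the number of non-support matrices beyond it (Theorem 1).

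2) For fixed $\tau>0$, we identify two causes of sample sparsity (Corollary 1). The edge of the noise spectrum produces it at $n\asymp pq/(\log pq)^{5/2}$, and outlying singular values can produce it much earlier. For noiseless labels from a rank-one signal, the threshold is $\frac\pi2\sqrt{pq}$, against $pq/(2\log pq)$ at $\tau=0$.

Section 2 states these results. Section 3 reduces the question to leave-one-out solutions, Section 4 computes their norm, and Section 5 counts the non-support matrices. Two longer proofs are in the appendices.

**Notation.** The singular values of $A$ are $\nu_1(A)\ge\nu_2(A)\ge\cdots$, and $\|A\|_2=\nu_1(A)$. The standard normal tail is $\bar\Phi$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n,p,q,\Theta$, and $c,K$ denote such positive constants, which may change between lines. An event holds *w.h.p.* if its probability tends to one. It holds *w.o.p.* if its probability is $1-O(n^{-r})$ for every $r$. We use standard concentration inequalities and bounds on extreme singular values from [15].

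## 2 The sample sparsity of the SMM model on Gaussian data

### 2.1 The data model and the main theorem

Let $\Theta\in\mathbb R^{p\times q}$ be deterministic with $\|\Theta\|_F=1$. The pairs $(X_i,y_i)$ are independent copies of $(X,y)$, where $X$ has independent $N(0,1)$ entries and

$$
\mathbb P(y=1\mid X)=\chi(g),\qquad g:=\langle\Theta,X\rangle .
$$

The function $\chi$ is fixed and nondecreasing, and both labels have positive probability. This covers random labels, logistic labels, and the rule $y=\operatorname{sign}\langle\Theta,X\rangle$. Put

$$
m=\mathbb Ey,\qquad \sigma^2=1-m^2,\qquad \mu=\mathbb E[yg].
$$

Then $0\le\mu<\sigma$, since $y$ is not an affine function of $g$. Throughout, $C>0$ is fixed and

$$
n\to\infty,\qquad p\le q\lesssim p,\qquad \alpha:=\frac n{pq}\to0,\qquad 0\le\tau\lesssim1 .
$$

Both $\tau$ and $\Theta$ may vary with the dimensions.

Let $e=\sqrt p+\sqrt q$ and $x_c=(pq)^{1/4}$. The Marchenko–Pastur measure of singular values, with total mass $p$, is

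$$
\mathcal M(dx)=\frac{\sqrt{(e^2-x^2)\big(x^2-(\sqrt q-\sqrt p)^2\big)}}{\pi x}\,dx\quad\text{on }[\sqrt q-\sqrt p,\ e].
$$

Define

$$
d(t)=\int x(x-t)_+\,d\mathcal M,\qquad F(t)=\int(x-t)_+^2\,d\mathcal M .
$$

Since $d$ is continuous and nonincreasing with $d(0)=pq>n$, there is a unique $\kappa_n>0$ such that

$$
d(t_n)=D_n,\qquad\text{where}\quad t_n:=\kappa_n\tau\sqrt n/\sigma,\quad D_n:=n(1+\kappa_n).\tag{2}
$$

The signal enters through the outlier map of [4]. It is $\psi(x)=e$ for $x\le x_c$, and

$$
\psi(x)=\frac{\sqrt{(x^2+p)(x^2+q)}}{x}=\sqrt{e^2+(x-x_c^2/x)^2}\quad\text{for }x>x_c .
$$

This map is nondecreasing and 1-Lipschitz. Set

$$
\beta(\theta)=\Big(\sum_j\big(\psi(\theta\nu_j(\Theta))-e\big)^2\Big)^{1/2},\qquad \theta_n=\frac{\mu\sqrt n}{\sigma},
$$

and

$$
\rho_n^2=\frac{\sigma^2n}{D_n^2}\Big(F(t_n)+\beta(\theta_n)^2\Big),\qquad \omega_n=\frac{2\rho_n^2\log n}{(1-|m|)^2}.\tag{3}
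$$

**Theorem 1.** *Let $N$ be the number of non-support matrices at any KKT point of (1). W.h.p. every support matrix is active. Moreover:*

*(a) If $\limsup\omega_n<1$, then $N=0$ w.h.p.*

*(b) If $\liminf\omega_n>1$ and $\rho_n\to0$, then w.h.p.*

$$
N=n\exp\Big(-(1+o(1))\frac{(1-|m|)^2}{2\rho_n^2}\Big).
$$

*(c) If $\liminf\rho_n>0$, then $N\ge cn$ w.h.p., for some $c>0$.*

By passing to subsequences, $\liminf\omega_n>1$ always implies $N\ge1$ w.h.p. The theorem is proved in Section 5.

### 2.2 Characterizing the threshold

Call $n_*$ a *threshold* if, for every fixed $\delta>0$, we have $N=0$ w.h.p. when $n\le(1-\delta)n_*$, and $N\ge1$ w.h.p. when $n\ge(1+\delta)n_*$. Define

$$
n_{\rm edge}=\frac{(pq)^{1/4}(\sqrt p+\sqrt q)^3}{240\pi}\left(\frac{7(1-|m|)}{(1+|m|)\log pq}\right)^{5/2},\qquad
n_{\rm spike}=\frac{\sigma^2\sqrt{pq}}{\mu^2\|\Theta\|_2^2},
$$

with $n_{\rm spike}=\infty$ if $\mu=0$. At $n=n_{\rm spike}$, the number $\theta_n\|\Theta\|_2$ reaches the Baik–Ben Arous–Péché value $x_c$ [3, 4].

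**Corollary 1.** *(i) If $\tau=0$, then $\frac{1-|m|}{1+|m|}\cdot\frac{pq}{2\log pq}$ is a threshold, for every $\Theta$.*

*(ii) Let $\tau>0$ be fixed. Suppose that $\mu=0$, or $\|\Theta\|_2\gtrsim1$, or all nonzero singular values of $\Theta$ are equal. Then $\min\{n_{\rm edge},n_{\rm spike}\}$ is a threshold. If $n\ge(1+\delta)n_{\rm spike}$, then $N\ge c_\delta n$ w.h.p.*

*(iii) Let $\tau>0$ be fixed, $\mu>0$, and $\nu_j(\Theta)\propto j^{-\gamma}$ for $j\le p$, with $0<\gamma<1/2$. Then the transition occurs at*

$$
n\asymp pq/(\log pq)^{\max\{5/2,\ 2\gamma/(1-2\gamma)\}} .
$$

*Proof.* Write $t=e(1-\varepsilon)$. The density of $\mathcal M$ gives, uniformly in $0<\varepsilon\le1$,

$$
\mathcal M((t,e])\asymp p\varepsilon^{3/2},\quad d(t)\asymp pq\,\varepsilon^{5/2},\quad F(t)\asymp\varepsilon\,d(t),\quad -\frac{d'(t)}{d(t)}\asymp-\frac{F'(t)}{F(t)}\asymp\frac1{e-t}.\tag{4}
$$

Near the edge, the density is asymptotic to $2\sqrt2\,x_c\sqrt{e-x}/(\pi\sqrt e)$. Hence, as $\varepsilon\to0$,

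$$
d(t)\sim\frac{8\sqrt2}{15\pi}\,x_ce^3\varepsilon^{5/2},\qquad F(t)\sim\tfrac47\,\varepsilon\,d(t).\tag{5}
$$

Let $\varepsilon_n=1-t_n/e$, and let $\varrho_n^2=\sigma^2nF(t_n)/D_n^2$ be the noise part of (3). By (2) and (4), for every $\tau$,

$$
\varepsilon_n\asymp(\alpha(1+\kappa_n))^{2/5},\qquad \varrho_n^2\asymp\frac{\varepsilon_n}{1+\kappa_n}\asymp\alpha^{2/5}(1+\kappa_n)^{-3/5}.\tag{6}
$$

For $\tau=0$ we have $D_n=F(0)=pq$ and $\beta(\theta_n)^2\le n$. Thus $\rho_n^2\sim\sigma^2\alpha$, which gives (i).

For fixed $\tau>0$, the inequality $t_n<e$ gives $\kappa_n\lesssim\sqrt{p/n}$. If $n\le p^{3/2}$, then $\varrho_n^2\log n\to0$. Otherwise $\kappa_n\to0$, and (5) yields

$$
\varrho_n^2\sim\frac{4\sigma^2}7\Big(\frac{15\pi n}{8\sqrt2\,x_ce^3}\Big)^{2/5}.
$$

So the noise part of $\omega_n$ crosses one at $n\sim n_{\rm edge}$. If $n\le n_{\rm spike}$, then $\beta(\theta_n)=0$. If $n\ge(1+\delta)n_{\rm spike}$, we use $\psi(x)-e\ge c_\delta x$ for $x\ge\sqrt{1+\delta}\,x_c$. Either assumption on $\Theta$ then gives $\beta(\theta_n)\gtrsim\sqrt n$. Since $\kappa_n\lesssim1$, we get $\rho_n\gtrsim1$. This proves (ii).

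In (iii), $\theta_n\nu_j(\Theta)=x_c(j_0/j)^\gamma$ with $j_0\asymp p\alpha^{1/(2\gamma)}$. Thus $\beta(\theta_n)^2\lesssim pj_0$, with a matching lower bound when $j_0\to\infty$. It follows that $\rho_n^2\lesssim\alpha^{2/5}+\alpha^{(1-2\gamma)/(2\gamma)}$, with a matching lower bound when $1/\alpha$ is at most a power of $\log p$. ∎

Theorem 1 also resolves the neighborhood of $n_{\rm spike}$. Take $p=q$, a rank-one $\Theta$, $y=\operatorname{sign}g$, and fixed $\tau>0$. Let $n=(1+\delta_n)\pi p/2$ with $\delta_n\downarrow0$ and $\delta_n^4\log p\to\infty$. Then $\kappa_n\to2\mu/\tau$ and $\beta(\theta_n)\sim\sqrt p\,\delta_n^2/4$, so

$$
N=n\exp\Big(-(8+o(1))\big(\sqrt{\pi/2}+2/\tau\big)^2\delta_n^{-4}\Big).
$$

## 3 The structural properties of the solution

For $I\subseteq[n]$, consider the hard-margin problem

$$
\min_{W,b}\ R(W)\quad\text{subject to}\quad y_i(\langle W,X_i\rangle+b)\ge1,\quad i\in I.\tag{$P_I$}
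$$

We only use sets $I$ that omit at most two indices. The solution is denoted by $(W^I,b^I)$. We write $W^{(i)}$ and $W^{(ij)}$ when $i$, or $i$ and $j$, are omitted, and similarly for $b$.

**Proposition 1.** *(i) W.o.p., $(P_I)$ has a unique solution, $R(W^I)\lesssim\sqrt p$, and $|b^I|\lesssim1+\|W^I\|_F$. Every multiplier vector has norm $O(p^{-1/2})$.*

*(ii) W.o.p., $\|W^{[n]}-W^{(i)}\|_F+\|W^{(i)}-W^{(ij)}\|_F\le n^{-c}$ for all $i\ne j$.*

*(iii) W.h.p., $\langle W^{[n]},\Theta\rangle\ge-n^{-c}$.*

*Proof.* (i) W.o.p. each class has at least $cn$ samples, and the $n\times pq$ data matrix has least singular value at least $\sqrt{pq}/2$. Hence some $W_0$ satisfies $\langle W_0,X_i\rangle=y_i$ for all $i$, with $\|W_0\|_F\le2\sqrt\alpha$ and $\|W_0\|_*\le2\sqrt{p\alpha}$. This gives feasibility and the bound on $R$. Strong convexity makes $W^I$ unique. If two intercepts were feasible for it, their midpoint would allow $W^I$ to be shrunk, so $b^I$ is unique too.

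Stationarity gives $\|\sum_i\lambda_iy_iX_i\|_F\le\|W^I\|_F+\tau\sqrt p\lesssim\sqrt p$. Therefore $\|\lambda\|\lesssim p^{-1/2}$.

Since $R(W^I)\le R(W_0)$, either $\|W^I\|_F\le2\sqrt\alpha$ or $\|W^I\|_*\le2\sqrt{p\alpha}$. W.o.p. the mean of each class is a bounded multiple of $\Theta$ plus a matrix of Frobenius norm $O(\alpha^{-1/2})$ and spectral norm $O(\sqrt{p/n})$. Its inner product with $W^I$ is thus $O(1+\|W^I\|_F)$. Averaging the constraints over each class bounds $b^I$ from both sides.

(ii) Let $I'=I\setminus\{j\}$, and let $\lambda$ be a multiplier of $(P_I)$. By strong convexity and the Lagrangian inequality,

$$
\tfrac12\|W^I-W^{I'}\|_F^2\le R(W^I)-R(W^{I'})\le\lambda_j\big(1-y_j(\langle W^{I'},X_j\rangle+b^{I'})\big).
$$

The matrix $X_j$ is independent of $W^{I'}$, whose norm is $O(p^{1/4})$. So the right side is $O(p^{-1/4}\log n)$ w.o.p.

(iii) Let $g_i=\langle\Theta,X_i\rangle$. Since $\chi$ is nondecreasing, the law of $g$ given $y=1$ stochastically dominates $N(0,1)$, and the law given $y=-1$ is dominated by it. The quantile coupling gives standard normal variables $g_i'$, independent of the labels, with $y_i(g_i-g_i')\ge0$.

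The matrices $X_i'=X_i+(g_i'-g_i)\Theta$ are standard Gaussian and independent of the labels. Let $(W',b')$ solve their hard-margin problem, to which (i) applies. The law of $W'$ is invariant under left and right orthogonal maps. Hence

$$
\mathbb E\big[\langle W',\Theta\rangle^2;\ \|W'\|_F^2\le K\sqrt p\big]\le K\sqrt p/(pq),
$$

and $|\langle W',\Theta\rangle|\le p^{-2/3}$ w.h.p. The margins of $(W',b')$ on the original data are then at least $1-O(p^{-2/3}\log n)$. Rescaling shows that $R(W^{[n]})-R(W')\lesssim p^{-1/6}\log n$.

If $\langle W^{[n]},\Theta\rangle<0$, then $(W^{[n]},b^{[n]})$ is feasible for the data $X_i'$. Strong convexity then gives $\|W^{[n]}-W'\|_F^2\lesssim p^{-1/6}\log n$, which proves the claim. ∎

By (i), w.o.p. all multipliers are smaller than $C$. Consequently (1) and $(P_{[n]})$ have the same KKT points, and every support matrix is active.

We also obtain the leave-one-out test, whose Euclidean analogue is used in [1, 6]:

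$$
\lambda_i=0\iff y_i(\langle W^{(i)},X_i\rangle+b^{(i)})>1 .\tag{7}
$$

Indeed, if $\lambda_i=0$, the full solution also solves the problem without sample $i$, so the margin in (7) is at least one. Equality has probability zero. Conversely, if the margin exceeds one, the leave-one-out solution is the full solution, and its $i$th constraint is slack.

## 4 The norm of the solution

In this section we show that $\rho_n$ approximates $\|W^I\|_F$. From now on, $G$ is a standard Gaussian $p\times q$ matrix independent of the data.

### 4.1 The singular values of a perturbed Gaussian matrix

Put $\eta=\sqrt\alpha+p^{-1/20}$ and $k=\lfloor4n/x_c^2\rfloor$. Then $\sqrt k\,e\lesssim\sqrt n$ and $k\lesssim p\eta^2$. Also $\theta\nu_j(\Theta)\le x_c$ whenever $j>k$ and $\theta\le2\sqrt n$.

Outliers are well understood for perturbations of bounded rank [4] and, in Hermitian models, of sublinear rank [7]. We need estimates for arbitrary rank that remain accurate near the edge.

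**Proposition 2.** *W.o.p., uniformly in $\theta\in[0,2\sqrt n]$, the numbers $x_j=\nu_j(G+\theta\Theta)$ satisfy:*

*(i) $x_j\le\psi(\theta\nu_j(\Theta))+O(e\eta)$ for all $j$;*

*(ii) $\#\{j:x_j>u\}=(1+o(1))\mathcal M((u,e])$, uniformly in $0\le u\le e(1-\eta^{0.95})$;*

*(iii) $\big(\sum_{j\le k}(x_j-e)_+^2\big)^{1/2}=\beta(\theta)+O(\sqrt{n\eta})$.*

*Proof.* See Appendix A. ∎

We call $G$ *good* if these conclusions hold, with fixed deterministic error bounds. Define

$$
s(W)=\big(\mathbb E(y-m-\langle W,X\rangle)^2\big)^{1/2}=\big(\sigma^2-\mu^2+\|W-\mu\Theta\|_F^2\big)^{1/2}.
$$

This function is 1-Lipschitz, is strongly convex on the unit ball, and has $s(0)=\sigma$.

**Proposition 3.** *Consider any sequence of good matrices $G$, numbers $\kappa\ge0$, and matrices $W$ with $\|W\|_F\to0$, such that*

$$
W=\operatorname{Prox}_{\kappa R}\big(s(W)G/\sqrt n+\mu\Theta\big).\tag{8}
$$

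*(a) If $\langle G,W\rangle/\sqrt n\le\sigma+o(1)$, then $\|W\|_F\le(1+o(1))\rho_n+O(n^{-c})$.*

*(b) If $\langle G,W\rangle/\sqrt n\to\sigma$, then also $\rho_n\le(1+o(1))\|W\|_F+O(n^{-c})$.*

*Proof.* See Appendix B. ∎

### 4.2 A Gaussian comparison

We use Gordon's inequality in the following form.

**Lemma 1** ([14]). *Let $A,g,h$ have independent $N(0,1)$ entries, let $S,U$ be compact, and let $\phi$ be continuous. Put*

$$
P=\min_{w\in S}\max_{u\in U}\ u^\top Aw+\phi(w,u),\qquad Q=\min_{w\in S}\max_{u\in U}\ \|w\|h^\top u+\|u\|g^\top w+\phi(w,u).
$$

*Then $\mathbb P(P<t)\le2\mathbb P(Q\le t)$ for all $t$. If $S,U$ are convex and $\phi$ is convex-concave, then also $\mathbb P(P>t)\le2\mathbb P(Q\ge t)$.*

The lemma permits further coordinates of $w$ that enter only through $\phi$: scale them by a factor tending to zero. We apply it on sublevel sets of the regularizer, in the spirit of [8, 13].

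**Proposition 4.** *Let $\bar\rho_n=\rho_n+1/\log n$.*

*(i) If $\rho_n\to0$, then for every fixed $\delta>0$, w.o.p.*

$$
\big|\|W^I\|_F-\rho_n\big|<\delta\bar\rho_n,\qquad|b^I-m|<\delta.\tag{9}
$$

*(ii) If $\liminf\rho_n>0$, then $\|W^I\|_F\ge c$ w.o.p., for some $c>0$.*

*Proof.* **Step 1: two feasibility tests.** Let $\zeta=n^{-1/3}$. For a deterministic compact set $S\subseteq\{\|W\|_F\le1,\ |b|\le K\}$, define

$$
\ell(W,b)=\big(\mathbb E(1-y(\langle W,X\rangle+b))_+^2\big)^{1/2},\qquad \Lambda(S)=\min_S\Big(\ell(W,b)-\frac{\langle G,W\rangle}{\sqrt n}\Big).
$$

We claim the following.

- **(T1)** If $\Lambda(S)\ge\zeta/2$ w.o.p., then w.o.p. $S$ contains no feasible point of $(P_I)$.
- **(T2)** If $S$ is convex and $\Lambda(S)\le-\zeta/2$ w.o.p., then w.o.p. $S$ contains one.

Write $W=a\Theta+W_\perp$ with $W_\perp\perp\Theta$, and put $r=\|W_\perp\|_F$. The set $S$ contains a feasible point exactly when

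$$
\min_S\ \max_{u\ge0,\ \|u\|\le1}\ n^{-1/2}\sum_{i\in I}u_i\big(1-y_i(b+ag_i+\langle W_\perp,X_i\rangle)\big)=0 .
$$

Condition on $(g_i,y_i)_i$ and apply Lemma 1 in $\Theta^\perp$. The auxiliary value is $\min_S(\hat\ell-\langle G,W_\perp\rangle/\sqrt n)_+$, provided that

$$
\hat\ell^{\,2}:=\frac1n\sum_{i\in I}\big(1-y_i(b+ag_i+rh_i)\big)_+^2
$$

is positive on $S$. The function $\ell$ depends only on $(a,r,b)$ and is continuous and positive. Bernstein's inequality on a grid in these three variables gives $\sup_S|\hat\ell-\ell|\le n^{-2/5}$ w.o.p. Also $|\langle G,\Theta\rangle|\le\log n$ w.o.p. Both tests follow.

**Step 2: an auxiliary maximizer.** Let

$$
J(W)=\langle G,W\rangle/\sqrt n-s(W),\qquad \mathcal K_v=\{W:R(W)\le v,\ \|W\|_F\le1\}.
$$

Let $\widehat W(v)$ be the unique maximizer of $J$ on $\mathcal K_v$. It is continuous in $v$, with $\widehat W(0)=0$. The expected maximum is continuous, equals $-\sigma$ at $v=0$, and exceeds one for large $v$. Choose a deterministic $v_n$ at which it equals $\zeta$, and put $\widehat W=\widehat W(v_n)$.

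The maximum is $n^{-1/2}$-Lipschitz in $G$. By concentration and strong concavity, w.o.p.

$$
\zeta/2\le J(\widehat W)\le2\zeta,\qquad J(W)\le2\zeta-c\|W-\widehat W\|_F^2\quad\text{on }\mathcal K_{v_n}.\tag{10}
$$

Suppose that (10) holds and $G$ is good. If $0<v\le v_n$ and $\|\widehat W(v)\|_F<1$, the optimality condition for $\widehat W(v)$ is (8), and $J(\widehat W(v))\le2\zeta$. Thus Proposition 3(a) applies along any sequence with $\|\widehat W(v)\|_F\to0$. Part (b) applies as well when $v=v_n$.

If $\rho_n\to0$, part (a) shows that, for large $n$, the norm $\|\widehat W(v)\|_F$ never equals $\sqrt{\bar\rho_n}$ on $[0,v_n]$. By continuity it stays below this value, and Proposition 3 gives

$$
\|\widehat W\|_F=\rho_n+o(\bar\rho_n).\tag{11}
$$

If $\liminf\rho_n>0$, part (b) excludes every subsequence with $\|\widehat W\|_F\to0$. In that case $\|\widehat W\|_F\ge c_1$ for a constant $c_1>0$. These conclusions are uniform in $G$, because Proposition 3 allows any sequence of good matrices.

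**Step 3: proof of (i).** We may take $\delta<(1-|m|)/2$. Let $\mathcal U$ be the open set of pairs satisfying the inequalities in (9), and let

$$
S_0=\{(W,b):R(W)\le v_n,\ \|W\|_F\le2\bar\rho_n,\ |b-m|\le\delta\}.
$$

Since $\ell(W,m)\le s(W)$, (10), (11) and (T2) give a feasible point in $S_0$.

On $S_0$ we have

$$
\big(y(\langle W,X\rangle+b)-1\big)_+\le\big(|\langle W,X\rangle|-(1-|m|)/2\big)_+ ,
$$

and the right side has $L^2$ norm $O(\bar\rho_n^3)$. Therefore $\ell(W,b)\ge(s(W)^2+(b-m)^2)^{1/2}-O(\bar\rho_n^3)$. By (10),

$$
\ell(W,b)-\frac{\langle G,W\rangle}{\sqrt n}\ge c\|W-\widehat W\|_F^2+c(b-m)^2-2\zeta-O(\bar\rho_n^3).
$$

By (11), this is at least $c\delta^2\bar\rho_n^2$ on $S_0\setminus\mathcal U$. So (T1) excludes feasible points there, and the feasible point found above lies in $\mathcal U$.

The segment from that point to $(W^I,b^I)$ is feasible and satisfies $R\le v_n$. If it left $\mathcal U$, it would meet $S_0\setminus\mathcal U$. Hence $(W^I,b^I)\in\mathcal U$.

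**Step 4: proof of (ii).** Test (T2) on $\mathcal K_{v_n}\times\{m\}$ gives $R(W^I)\le v_n$. The convex function $\ell(0,\cdot)$ has minimum $\sigma$ at $m$. Hence $\ell(W,b)\ge s(W)-2\|W\|_F$ for all $b$. For $S=\{R\le v_n,\ \|W\|_F\le\delta,\ |b|\le K\}$, (10) gives

$$
\Lambda(S)\ge c(c_1-\delta)^2-2\delta-2\zeta .
$$

For a small fixed $\delta$, (T1) applies. The bound on $b^I$ in Proposition 1(i) now yields $\|W^I\|_F>\delta$. ∎

## 5 Counting the non-support matrices

Replacing $(y,\Theta)$ by $(-y,-\Theta)$ preserves the model, so we may assume $m\ge0$. Write $Z^{(i)}=W^{(i)}/\|W^{(i)}\|_F$, and similarly $Z^{(ij)}$.

**Proposition 5.** *Suppose that $\|W^I\|_F\ge1/\log n$ w.o.p. for every $I$ omitting at most two indices. Let $x=x_n\ge0$ be deterministic with $n\bar\Phi(x)\to\infty$. Then w.h.p.*

$$
\#\{i:y_i=1,\ \langle Z^{(i)},X_i\rangle\ge x\}\ge\tfrac14n\bar\Phi(x).
$$

*Proof.* Write $\bar\Phi=\bar\Phi(x)$, and let $Q(Z)=\mathbb P(y=1,\ \langle Z,X\rangle\ge x)$ for a fixed unit matrix $Z$. Since $x\le\sqrt{2\log n}$, a standard normal variable lies within $n^{-c}$ of $x$ with probability $o(\bar\Phi)$. Hence

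$$
\|Z-Z'\|_F\le n^{-c}\quad\Longrightarrow\quad Q(Z)-Q(Z')=o(\bar\Phi).\tag{12}
$$

If $\langle Z,\Theta\rangle\ge0$, both $\chi(g)$ and $\mathbb P(\langle Z,X\rangle\ge x\mid g)$ are nondecreasing in $g$. Chebyshev's association inequality gives $Q(Z)\ge\mathbb P(y=1)\bar\Phi\ge\bar\Phi/2$. By (12) and Proposition 1(ii)–(iii), w.h.p.

$$
\sum_iQ(Z^{(i)})\ge(1/2-o(1))\,n\bar\Phi .
$$

Let $\xi_i=\mathbf 1\{y_i=1,\ \langle Z^{(i)},X_i\rangle\ge x\}-Q(Z^{(i)})$. For $i=1,2$, define $\xi_i'$ in the same way using $Z^{(12)}$. The difference $Z^{(i)}-Z^{(12)}$ is independent of $X_i$ and has norm at most $n^{-c}$ w.o.p. So, after decreasing $c$, w.o.p.

$$
|\xi_i-\xi_i'|\le B_i+o(\bar\Phi),\qquad B_i:=\mathbf 1\{|\langle Z^{(12)},X_i\rangle-x|\le n^{-c}\}.
$$

Conditionally on samples $3,\dots,n$, the pairs $(\xi_1',B_1)$ and $(\xi_2',B_2)$ are independent. They satisfy $\mathbb E\xi_i'=0$, $\mathbb E|\xi_i'|\le2\bar\Phi$ and $\mathbb EB_i=o(\bar\Phi)$. Thus $\mathbb E\xi_1\xi_2=o(\bar\Phi^2)$. Since $\mathbb E\xi_i^2\le\bar\Phi$, we obtain $\mathbb E(\sum_i\xi_i)^2=o(n^2\bar\Phi^2)$. Markov's inequality completes the proof. ∎

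*Proof of Theorem 1.* The assertion about active support matrices was shown in Section 3. If $\rho_n\to0$, then (7) and Proposition 4(i) give, for small fixed $\delta$,

$$
\mathbb EN\le2n\,\bar\Phi\Big(\frac{1-m-\delta}{\rho_n+\delta\bar\rho_n}\Big)+o(1).
$$

In case (a), this tends to zero when $\delta$ is small. In case (b), we have $\bar\rho_n\sim\rho_n$, and Markov's inequality gives the upper estimate on letting $\delta\downarrow0$.

For the lower estimate in (b), take $x=(1-m+\delta)/((1-2\delta)\rho_n)$. For small $\delta$ we have $n\bar\Phi(x)\to\infty$. By (7) and (9), every sample counted in Proposition 5 is a non-support matrix. Now use $\log\bar\Phi(x)\sim-x^2/2$ and let $\delta\downarrow0$.

In case (c), w.o.p. $\|W^{(i)}\|_F\ge c$ and $b^{(i)}\ge-K(1+\|W^{(i)}\|_F)$ for all $i$. Take the constant $x=K+(K+2)/c$ in Proposition 5. Every sample counted there satisfies (7), so $N\ge n\bar\Phi(x)/4$. ∎

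## 6 Conclusion

We have located the onset of sample sparsity for the SMM on Gaussian data. Below it, the index set that governs the Newton systems of [16] contains all $n$ samples at the solution, and exact sieving can discard none. The low-rank penalty itself brings the onset forward, by a factor of order $(\log pq)^{3/2}$ for random labels and of order $\sqrt{pq}/\log pq$ for a signal of bounded rank.

The results are asymptotic, and the example after Corollary 1 shows that the convergence can be logarithmically slow. They do not cover correlated features, very unequal $p$ and $q$, or $n\gtrsim pq$. The limiting fraction in Theorem 1(c) also remains to be determined.

## Appendices

### A Proof of Proposition 2

It suffices to treat integer $\theta$ and take a union bound. Rounding $\theta$ down changes $\beta$ and the vector of singular values by at most one, and the stated errors absorb this. For (iii), note that both sides vanish if $k=0$, while $k\ge1$ implies $n\gtrsim p$.

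We use one quantitative input. When $q/p$ is bounded, the expected empirical law of the singular values of $G$ is within Kolmogorov distance $O(p^{-5/48})$ of $\mathcal M/p$ [2]. Changing one row changes the empirical distribution function by at most $1/p$. The bounded differences inequality therefore gives, w.o.p.,

$$
\sup_u\big|\#\{j:\nu_j(G)>u\}-\mathcal M((u,\infty))\big|\lesssim p\eta^2.\tag{A.1}
$$

**Proof of (i).** We first show that, for every deterministic $H$,

$$
\mathbb E\|G+H\|_2\le\psi(\|H\|_2)+O(\|H\|_F/\sqrt p).\tag{A.2}
$$

We use the Sudakov–Fernique inequality, as was done for a rank-one spike in [10]. It bounds the left side by

$$
\mathbb E\max_{\|u\|=\|v\|=1}\big(\xi^\top(u,v)+u^\top Hv\big),\qquad\xi\sim N(0,I_{p+q}).
$$

The case $H=0$ is immediate. Otherwise let $w=\|H\|_F/\sqrt p$ and $x=\max\{\|H\|_2,x_c\}+w$, and put

$$
a_1=x\sqrt{\frac{x^2+p}{x^2+q}},\qquad a_2=\frac{x^2}{a_1},\qquad T=\begin{pmatrix}a_1I&-H\\-H^\top&a_2I\end{pmatrix}\succ0 .
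$$

For unit $u,v$, we have $2u^\top Hv=a_1+a_2-(u,v)^\top T(u,v)$. Completing the square bounds the expectation by

$$
\frac{a_1+a_2+\operatorname{tr}T^{-1}}2=\psi(x)+\frac{a_1+a_2}{2x^2}\sum_j\frac{\nu_j(H)^2}{x^2-\nu_j(H)^2}.
$$

Here $a_1+a_2\lesssim x$, $x^2-\nu_j(H)^2\ge xw$ and $x^2\ge p$. So the last term is $O(w)$, which proves (A.2).

From now on let $H=\theta\Theta$. Remove its $j-1$ leading singular components, and apply (A.2) and Gaussian concentration to the remainder. Weyl's inequality gives (i).

**Proof of (ii).** Let $L=\eta^{-1/10}$, and let $H_0$ consist of the singular components of $H$ of size at most $x_c/L$. Then $\operatorname{rank}(H-H_0)\lesssim p\eta^{1.8}$. By (A.2), w.o.p. $\|G\pm LH_0\|_2\le e+O(Le\eta)$. Apply Weyl's inequality to the identities

$$
G+H_0=(1-L^{-1})G+L^{-1}(G+LH_0)=(1+L^{-1})G-L^{-1}(G-LH_0).
$$

This gives

$$
|\nu_j(G+H_0)-\nu_j(G)|\le\frac{e-\nu_j(G)}L+O(e\eta).
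$$

Thus $H_0$ changes distances to the edge of size at least $e\eta^{0.95}$ by a factor $1+o(1)$. Such a change multiplies $\mathcal M((u,e])$ by $1+o(1)$, by the formula for the density. Adding $H-H_0$ changes each count by at most its rank. This rank and the error in (A.1) are negligible compared with $\mathcal M((u,e])\gtrsim p\eta^{1.425}$.

**Proof of (iii).** The upper bound follows from (i). For the lower bound, let

$$
f(A)=\Big(\sum_{j\le k}(\nu_j(A)-e)_+^2\Big)^{1/2}.
$$

This function is convex, 1-Lipschitz and orthogonally invariant. Let $H_k=U\Sigma V^\top$ consist of the $k$ leading singular components of $H$. The reflection $2UU^\top-I$ fixes $H_k$ and negates $H-H_k$. Convexity therefore gives $\mathbb Ef(G+H)\ge\mathbb Ef(G+H_k)$. By concentration, it is enough to bound $f(G+H_k)$ from below w.o.p.

By invariance, we may take $U,V$ to be independent uniform frames, independent of $G$. As in [4], we compress the resolvent to these frames. Put

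$$
Y=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad E=\begin{pmatrix}U&0\\0&V\end{pmatrix},\qquad S=\begin{pmatrix}0&\Sigma\\\Sigma&0\end{pmatrix}.
$$

Fix $j\le k$. Let $x=(1-2K\sqrt\eta)\nu_j(H)$ and $z=\psi(x)$, and suppose that $z\ge e(1+\sqrt\eta)$. W.o.p., $Q=(zI-Y)^{-1}$ is positive definite with $\|Q\|_2\lesssim1/(z\sqrt\eta)$.

The Stieltjes transform of the Marchenko–Pastur law gives $\int z(z^2-u^2)^{-1}\mathcal M(du)=pz/(x^2+p)$. By (A.1), the normalized traces of the diagonal blocks of $Q$ are

$$
m_1=\frac z{x^2+p},\qquad m_2=\frac z{x^2+q},
$$

up to errors $O(\sqrt\eta/z)$. Note that $m_1,m_2\ge1/z$ and $m_1m_2=x^{-2}$.

Concentration on the sphere and a net argument show that $B=E^\top QE$ differs from its conditional mean given $G$ by at most

$$
O\Big(\|Q\|_2\sqrt{(k+\log^2p)/p}\Big)=O(\sqrt\eta/z)
$$

in spectral norm, w.o.p. For a large enough $K$, it follows that

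$$
B\succeq(1-K\sqrt\eta)\operatorname{Diag}(m_1I_k,m_2I_k).
$$

The number of eigenvalues of $Y+ESE^\top$ above $z$ equals the number of eigenvalues of $Q^{1/2}ESE^\top Q^{1/2}$ above one. This in turn equals the number of positive eigenvalues of $S-B^{-1}$. The bound on $B$ minorizes $S-B^{-1}$ by a direct sum of $2\times2$ blocks. The $i$th block has a positive eigenvalue when $(1-K\sqrt\eta)\nu_i(H)>x$, which holds for all $i\le j$. Hence $\nu_j(G+H_k)>z$.

Whether or not $z\ge e(1+\sqrt\eta)$, we conclude that

$$
(\nu_j(G+H_k)-e)_+\ge\psi(\nu_j(H))-e-O\big(\sqrt\eta\,(\nu_j(H)+e)\big).
$$

The errors have Euclidean norm $O(\sqrt{n\eta})$ over $j\le k$. ∎

### B Proof of Proposition 3

Put $w=\|W\|_F$ and $s=s(W)$, so that $|s-\sigma|\le w\to0$. Let

$$
\theta=\mu\sqrt n/s,\qquad t=\kappa\tau\sqrt n/s,\qquad D=n(1+\kappa).
$$

Write $x_j=\nu_j(G+\theta\Theta)$ and $z_j=(x_j-t)_+$. The map $\operatorname{Prox}_{\kappa R}$ soft-thresholds singular values at $\kappa\tau$ and divides by $1+\kappa$. Thus (8) gives

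$$
w=\frac{s\sqrt n}D\|z\|,\qquad \sum_jx_jz_j=\frac D{s^2}\Big(\frac{s\langle G,W\rangle}{\sqrt n}+\mu\langle\Theta,W\rangle\Big).\tag{B.1}
$$

By Proposition 2(i), $\sum_{j\le k}x_j^2\lesssim n$. Hence $\sum_{j\le k}x_jz_j\lesssim Dw=o(D)$. So $T:=\sum_{j>k}x_jz_j$ satisfies

$$
T\le(1+o(1))D\ \text{ in case (a)},\qquad T\sim D\ \text{ in case (b)}.\tag{B.2}
$$

In case (b), $T>0$ also gives $t\le e+O(e\eta)$.

After passing to a subsequence, one of two alternatives holds.

*Alternative I: $t\le e(1-\eta^{0.9})$.* Integrate the counting function in Proposition 2(ii). The first $k\lesssim p\eta^2$ indices and the range from $e(1-\eta^{0.95})$ to $e+O(e\eta)$ are negligible, by (4). We obtain

$$
T\sim d(t),\qquad\sum_{j>k}z_j^2\sim F(t).\tag{B.3}
$$

*Alternative II: $t>e(1-\eta^{0.9})$.* Monotonicity in $t$ and Proposition 2(i) give

$$
T\lesssim pq\,\eta^{9/4},\qquad\sum_{j>k}z_j^2\lesssim\eta^{0.9}\,T.\tag{B.4}
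$$

Call a quantity *negligible* if it is $o(\varrho_n)+O(n^{-c})$. By (6), the following are negligible:

$$
\Big(\frac{\eta^{0.9}}{1+\kappa_n}\Big)^{1/2},\qquad\frac{\sqrt\eta}{1+\kappa_n},\qquad\frac{\varepsilon_n}{1+\kappa_n}.\tag{B.5}
$$

**Step 1: $D\ge(1-o(1))D_n$, and $D\sim D_n$ in case (b).** Suppose that $D\le(1-\delta)D_n$ along a subsequence. Then $\kappa\le(1-\delta)\kappa_n$, and so $t\le(1-\delta/2)t_n$. Alternative I holds and $T\sim d(t)\ge D_n$, contradicting (B.2).

In case (b), suppose that $D\ge(1+\delta)D_n$. Then $t\ge(1+\delta/2)t_n$. Under Alternative I, $D\sim d(t)\le D_n$, a contradiction. Under Alternative II, the bound $t\le e+O(e\eta)$ gives $t_n\le(1-c)e$, so $D_n\asymp pq$. This contradicts $D\sim T=o(pq)$.

**Step 2: the indices $j>k$.** We claim that

$$
\frac{s\sqrt n}D\Big(\sum_{j>k}z_j^2\Big)^{1/2}\le\varrho_n+\text{negligible},\tag{B.6}
$$

with equality up to a negligible term in case (b).

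Under Alternative I, we have $d(t)\le(1+o(1))d(t_n)$. This is clear if $t\ge t_n$. If $t<t_n$, then $D\le(1+o(1))D_n$, and it follows from (B.2) and (B.3). In case (b), Step 1 gives $d(t)\sim d(t_n)$. The logarithmic derivatives in (4) transfer both statements from $d$ to $F$. Together with Step 1, this proves the claim.

Under Alternative II, the left side of (B.6) is negligible by (B.2), (B.4) and (B.5). In case (b) we also have $D_n\sim T\lesssim pq\,\eta^{9/4}$. Hence $\varepsilon_n\lesssim\eta^{0.9}\le\alpha^{0.45}+p^{-0.045}$. Since $\varepsilon_n\gtrsim\alpha^{0.4}$, this forces $\varepsilon_n\lesssim p^{-0.045}$, so $\varrho_n=O(n^{-c})$. The claim follows.

Under either alternative, we have also shown that $e-t\le Ke(\varepsilon_n+\eta^{0.9})$.

**Step 3: the indices $j\le k$.** Replacing $t$ by $e$ decreases each $z_j$ by at most $(e-t)_+$ and increases it by at most $(t-e)_+$. Moreover $\sqrt{nk}\,e/D\lesssim1/(1+\kappa_n)$. Put $B(\theta)=\sigma\sqrt n\,\beta(\theta)/D_n$. Proposition 2(iii) and (B.5) give

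$$
\frac{s\sqrt n}D\Big(\sum_{j\le k}z_j^2\Big)^{1/2}\le(1+o(1))B(\theta)+\text{negligible},\tag{B.7}
$$

again with equality in case (b).

**Step 4: replacing $\theta$ by $\theta_n$.** Differentiating $\psi^2=e^2+(x-x_c^2/x)^2$ gives $\psi\psi'\le2\sqrt{\psi^2-e^2}$. Since $x\le\psi(x)$, it follows that $(x\psi'(x))^2\le8x(\psi(x)-e)$. The Cauchy–Schwarz inequality then gives $\beta'(\theta)\le(8\beta(\theta)/\theta)^{1/2}$. Therefore

$$
\big|\sqrt{\beta(\theta)}-\sqrt{\beta(\theta_n)}\big|\le\sqrt8\,\big|\sqrt\theta-\sqrt{\theta_n}\big|,
$$

and $|\sqrt{B(\theta)}-\sqrt{B(\theta_n)}|\lesssim|s-\sigma|\le w$. Consequently

$$
B(\theta)\le(1+\sqrt w)B(\theta_n)+O(w^{3/2}),
$$

and the same holds with $\theta$ and $\theta_n$ exchanged. Since $\rho_n^2=\varrho_n^2+B(\theta_n)^2$, both assertions follow from (B.1), (B.6) and (B.7). ∎
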